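\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dist}{\mathsf{dist}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Rankings Plus $b$ Bits:\\ The Optimal Distortion of One-Shot Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We consider one-sided matching with $n$ agents, $n$ items and unit-sum utilities. Every agent sincerely fills in one ballot, which contains her ranking and $b$ further bits. These bits may be any function of her own preferences. The ballot forms may be random and personalized, but they are fixed before any report is seen. For every $b\ge1$, we show that the best distortion achievable by any such elicitation method is
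\[
\Theta\left(\frac{n^{1/4}}{2^{b/2}}+\frac{x}{\log x}\right),\qquad\text{where } x=2+\frac{\log^2 n}{b}.
\]
Thus one yes/no question lowers the distortion from the ordinal $\Theta(\sqrt n)$ to $\Theta(n^{1/4})$, while constant distortion takes $\Theta(\log^2 n)$ bits. For $b\ge\lceil\log(n+1)\rceil$, the bound is attained by adding threshold approvals with random thresholds to the rankings. For deterministic ballot forms and any target distortion $D=n^{o(1)}$ bounded away from $1$, we show that $(\frac12+o(1))\log^2 n/\log D$ bits are necessary and sufficient. In that case threshold approvals are optimal even in the leading constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

When papers are assigned to reviewers, or projects to students, preferences are usually collected with a form. Everyone fills it in once, without seeing the answers of the others, and the assignment is computed after the deadline. A form that asks the participants (the \emph{agents}) only to rank the options (the \emph{items}) says nothing about how much they care. Its designer must therefore decide what else to ask.

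The quality of a design can be measured by its \emph{distortion}, the worst-case ratio between the optimal social welfare and the welfare obtained from the reports \citep{PR06,BCHLPS15}. For $n$ agents with unit-sum utilities over $n$ items, rankings alone lead to distortion $\Theta(\sqrt n)$, even with randomization \citep{FFZ14}. \citet{LV24} proposed \emph{threshold approvals}, where each agent sorts the items into classes separated by $t$ utility thresholds. They determined the distortion of this format for fixed thresholds, and showed that $O(\log n)$ thresholds make it constant. Given the ranking, an approval set is described by the position at which it ends. Their format therefore adds $O(\log^2 n)$ bits of cardinal information to a ranking.

Their lower bounds concern one format, so they do not tell us whether thresholds are the right thing to ask for. An agent could instead describe the largest drops in her utility, sample items according to her utility, or send a hash of it. There is reason to hope for savings: a mechanism that may interact with the agents needs only $O(\log n)$ queries per agent for constant distortion \citep{AFV26}. In this paper we determine what can be achieved by \emph{any} form with a given amount of cardinal information.

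\subsection{Our Contribution}

We study mechanisms in which all agents simultaneously submit their ranking and $b$ more bits. The mechanism may choose a different random question for each agent, but it must do so before seeing any report. Utilities are unit-sum and reports are sincere. Our main result (Theorem~\ref{thm:main}) is that, for every $b\ge1$, the optimal distortion is
\[
\Theta\left(\frac{n^{1/4}}{2^{b/2}}+\frac{x}{\log x}\right),\qquad x=2+\frac{\log^2 n}{b}.
\]
We prove the lower bound in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. The formula has three consequences.
\begin{itemize}
\item \emph{The first bit takes the square root of the distortion.} One non-adaptive yes/no question improves $\Theta(\sqrt n)$ to $\Theta(n^{1/4})$. Each later bit divides the polynomial term by only $\sqrt2$.
\item \emph{There is a transition at $\frac12\log n$ bits.} Polylogarithmic distortion is possible exactly when $b\ge\frac12\log n-O(\log\log n)$.
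\item \emph{Threshold approvals are optimal as soon as one of them fits.} For $b\ge\lceil\log(n+1)\rceil$, no form improves by more than a constant factor on rankings together with threshold approvals, when each agent has her own random thresholds. In particular, every form needs $\Omega(\log^2 n)$ bits for constant distortion.
\end{itemize}

In Section~\ref{sec:det} we consider deterministic forms, while still allowing a random matching. For a target distortion $D=n^{o(1)}$ that is bounded away from $1$, the least number of bits is $(\frac12+o(1))\log^2n/\log D$. It is attained by the mechanism of \citet{LV24} with suitable parameters.

The source of all the bounds is that an agent does not know which position in her ranking will matter, since this depends on the competition from the others. Her message must allow the mechanism to compare that position with the end of one of her approval sets. With few bits, such comparisons mostly fail. We design a comparison that succeeds with a small probability $\beta$, but whose probability of a false positive is quadratic in $\beta$. We then show that a greedy matching procedure can absorb the false positives. This quadratic dependence is responsible for the exponent $1/4$.

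\subsection{Related Work}

Distortion was introduced for voting by \citet{PR06}; see the survey of \citet{AFSV21}. For ordinal one-sided matching with unit-sum utilities, the optimal bounds are $\Theta(\sqrt n)$ with randomization \citep{FFZ14} and $\Theta(n^2)$ without it \citep{ABFV22}. With $t$ fixed thresholds and no rankings, \citet{LV24} obtained $\Theta(n^{1/t})$ for deterministic mechanisms and $\Theta(n^{1/(t+1)})$ for randomized ones. Multiple thresholds were later studied in multiwinner voting \citep{LNV26}. Random thresholds go back to work on participatory budgeting and voting \citep{BNPS21,BDG18}.

Treating rankings as free and counting only the additional information is the approach of the literature on \emph{value queries} \citep{ABFV21,ABFV22,ABFV24,ES25}. The closest paper is that of \citet{AFV26}. Without any normalization, they showed that the optimal randomized distortion of matching with $k$ adaptive value queries per agent is $\Theta(y/\log(1+y))$, where $y=(\log n)/k$. Our upper bounds use their greedy procedure, their idea of shifting the thresholds independently for each agent, and their analysis through a run that omits one agent. What we add is the comparison scheme, the treatment of its errors, and the distribution of questions over the thresholds. Their lower bound does not apply here, because our agents may choose what to reveal after inspecting all of their utilities. \citet{MML21} obtained distortion $O(n^{2/3})$ deterministically from rankings and one non-adaptive binary threshold query per agent--item pair. Non-adaptive random queries in large elections were studied by \citet{BKP26}.

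Tradeoffs between distortion and arbitrary communication are known for voting \citep{CP11,MPSW19,MSW20,K20}, where all bits are counted and no ranking is given. Open Problem~5 of \citet{AFSV21} asks for such tradeoffs in other settings. \citet{DNO14} studied simultaneous communication for unweighted matching, again without rankings. As in their work, our hard instances hide the relevant item of an agent among popular ones. We also draw on two classical ideas for the greater-than problem: comparing numbers by hashing their prefixes \citep{N93}, and proving one-way lower bounds digit by digit \citep{MNSW98}. The usual bounded-error statements are not enough for us, since a mechanism can profit from a comparison that rarely succeeds.

\section{The One-Sided Matching Problem}\label{sec:prelim}

There are $n\ge2$ agents and $n$ items. In an \emph{instance}, each agent $i$ has a nonnegative utility function $u_i$ with $\sum_a u_i(a)=1$. She also has a \emph{ranking} $\sigma_i$ that lists the items in nonincreasing order of utility, with ties ordered arbitrarily. Her \emph{type} $w_i$ is her sorted utility vector, so $w_i(r)$ is her utility for the item in position $r$. The \emph{social welfare} of a matching $A$ is $\sw(A)=\sum_i u_i(A_i)$, and $\opt$ is its maximum. A uniformly random matching has expected welfare $1$, and hence $\opt\ge1$. We write $[k]=\{1,\dots,k\}$ and $z^+=\max\{z,0\}$, and $\log$ has base $2$.

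\paragraph{Elicitation method.}
A \emph{$b$-bit form} is an arbitrary function that maps a ranking and a type to a message in $\{0,1\}^b$. An agent who is given the form $e_i$ submits $\sigma_i$ and $e_i(\sigma_i,w_i)$. Threshold approvals are a special case. The \emph{cutoff} of agent $i$ at threshold $\tau>0$ is
\[
c_i(\tau)=|\{a:u_i(a)>\tau\}|\le\min\{n,1/\tau\}.
\]
Together with her ranking, it determines the set of items that she values above $\tau$.

\paragraph{Mechanisms and distortion.}
A \emph{$b$-bit mechanism} $f$ first draws a random seed, independently of the instance. The seed determines a $b$-bit form for each agent. The mechanism then outputs a matching as a function of the seed and the reports. Any coins tossed by the agents can be included in the seed. We say that $f$ has \emph{deterministic forms} if the forms do not depend on the seed. The distortion of $f$ is
\[
\dist(f)=\sup_{\text{instances}}\frac{\opt}{\E[\sw(A)]},
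\]
where $A$ is its output. Let $D^*(n,b)$ be the infimum of $\dist(f)$ over all $b$-bit mechanisms.

\begin{theorem}\label{thm:main}
For all integers $n\ge2$ and $b\ge1$, with $x=2+(\log^2 n)/b$,
\[
D^*(n,b)=\Theta\left(\frac{n^{1/4}}{2^{b/2}}+\frac{x}{\log x}\right).
\]
The hidden constants are absolute.
\end{theorem}

Since $1\le D^*(n,b)\le n$, the theorem is trivial for bounded $n$. We assume from now on that $n$ exceeds a sufficiently large absolute constant.

\section{Lower Bounds}\label{sec:lower}

We prove the two terms of the lower bound separately. Both use the following types and rankings, which will appear again in Section~\ref{sec:det}.

\begin{definition}[Staircase]\label{def:stair}
A \emph{staircase} consists of values $v_1>\dots>v_{L+1}\ge0$ and positive integers $N_1,\dots,N_L$ such that
\[
\sum_{j\in[L]}v_jN_j\le\frac12\qquad\text{and}\qquad 1+\sum_{j\in[L]}N_j\le\frac n2.
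\]
Starting at position $2$, form consecutive \emph{blocks} of $N_1,\dots,N_L$ positions, and let $(j,\rho)$ denote the $\rho$-th position of block $j$. For $z=(z_1,\dots,z_L)$ with $z_j\in\{0,\dots,N_j\}$, the \emph{staircase type} $w^z$ has
\[
w^z(j,\rho)=\begin{cases}v_j&\text{if }\rho\le z_j,\\ v_{j+1}&\text{if }\rho>z_j.\end{cases}
\]
It is zero after the last block, and the remaining utility is placed in position $1$.
\end{definition}

Position $1$ receives at least $1/2\ge v_1$, so $w^z$ is nonincreasing. We also use the type $w^\circ=(1,0,\dots,0)$.

\begin{definition}[Market]\label{def:market}
For an integer $2\le G\le n$, fix $m=\lfloor n/G\rfloor\ge n/(2G)$ disjoint groups of $G$ agents. A \emph{labeling} is an ordering of the items. Its first $n-m$ items are \emph{common}, and its last $m$ items are \emph{contested}, one for each group. An agent $i$ in a group has a position $r_i$ in some block. Her ranking is obtained from the labeling by moving the contested item of her group up to position $r_i$. Her type is a staircase type or $w^\circ$. Agents outside the groups rank the items as in the labeling and have type $w^\circ$.
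\end{definition}

The $k$-th common item is in position $k$ or $k+1$ for every agent. Hence the common items contribute at most $1+\sum_jv_jN_j\le3/2$ to any matching. A contested item has no value outside its group, since all other agents rank it after position $n-m\ge n/2$. Writing $X_i=w_i(r_i)$, we get
\begin{equation}\label{eq:market}
\sw(A)\le\frac32+\sum_{i\text{ gets her contested item}}X_i
\qquad\text{and}\qquad
\opt\ge\sum_{\text{groups }\Gamma}\max_{i\in\Gamma}X_i.
\end{equation}

A \emph{code} is a function from types to $\{0,1\}^b$. Given a $b$-bit mechanism $f$, let $\cE$ be the distribution of the code $e_i(\sigma,\cdot)$ when the seed, a uniform agent $i$ and a uniform ranking $\sigma$ are drawn independently. This distribution depends only on $f$. Our first lemma reduces the analysis to a single agent.

\begin{lemma}\label{lem:reduction}
Let $(w,r,y)$ be a finitely supported random triple, where $w$ is a staircase type, $r$ is a position in a block, and $y$ is arbitrary. Let $X=w(r)$, and suppose that $\Pr[X=v]\ge1/G$ for some $v>0$ and some integer $2\le G\le n$. For a code $e$, let $Q_e=\E[X\mid r,y,e(w)]$. Then, for every $\lambda\ge0$,
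\[
\frac1{\dist(f)}\le\frac{6G}{nv}+\frac{2\lambda}{v}+\frac{4G}{v}\,\E\big[(Q_e-\lambda)^+\big],
\]
where $e\sim\cE$ is independent of the triple.
\end{lemma}

\begin{proof}
Build a market from a uniformly random labeling and independent copies $(w_i,r_i,y_i)$ of the triple, one for each agent in a group. A group contains an agent with $X_i=v$ with probability at least $1-(1-1/G)^G\ge1/2$. Hence $\E[\opt]\ge mv/2$.

Condition on the seed, the labeling, and all pairs $(r_i,y_i)$. This fixes every ranking and every code $e_i(\sigma_i,\cdot)$, and the types remain independent. Now condition also on the messages. Each message constrains only the type of its sender. So the conditional mean of $X_i$ is $Q_i$, the value of $Q_e$ for the code and the triple of agent $i$. The output is now fixed, and at most $m$ agents get their contested item. By \eqref{eq:market},
\[
\E[\sw(A)]\le\frac32+m\lambda+\sum_{i\text{ in a group}}\E\big[(Q_i-\lambda)^+\big].
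\]

For every value of the seed and of her triple, the ranking of agent $i$ is uniform, because the labeling is. Her code is therefore independent of her triple, and is distributed as $e_i(\sigma,\cdot)$ for a uniform $\sigma$. It follows that the last sum is at most $n\E[(Q_e-\lambda)^+]$. The lemma follows from $1/\dist(f)\le\E[\sw(A)]/\E[\opt]$ and $m\ge n/(2G)$.
\end{proof}

The polynomial term comes from a staircase with a single block. The idea is that a message can certify only the smallest cutoff that is mapped to it.

\begin{theorem}\label{thm:lb-poly}
Every $b$-bit mechanism has distortion $\Omega(n^{1/4}/2^{b/2})$.
\end{theorem}

\begin{proof}
Let $d=\lfloor n^{1/4}/2^{b/2}\rfloor$. We may assume that $d\ge2$. Set
\[
N=d\,2^b,\qquad v=\frac1{2N},\qquad G=dN+1.
\]
Then $n\ge d^2N^2$ and $G\le2dN\le n$. Use the staircase with $L=1$, $N_1=N$, $v_1=v$ and $v_2=0$.

Draw $\rho$ uniformly from $[N]$ and let $r=(1,\rho)$. With probability $1/G$ let $z=\rho$, and otherwise draw $z$ uniformly from $\{0,\dots,\rho-1\}$. Let $w=w^z$ and let $y$ be constant. Then $X=v$ if $z=\rho$, and $X=0$ otherwise.

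Fix a code $e$. Call $\rho$ \emph{leading} if $e(w^{z})\ne e(w^\rho)$ for all $z<\rho$. Leading values have distinct messages, so there are at most $2^b$ of them. If $\rho$ is not leading, some smaller value shares its message. Hence, given $\rho$ and any message, the probability that $z=\rho$ is at most
\[
\frac{1/G}{(1-1/G)/N}=\frac{N}{G-1}=\frac1d.
\]
With $\lambda=v/d$, we obtain
\[
\E\big[(Q_e-\lambda)^+\big]\le\E\big[Q_e\cdot\mathbf 1\{\rho\text{ leading}\}\big]
=\E\big[X\cdot\mathbf 1\{\rho\text{ leading}\}\big]\le\frac vG\cdot\frac{2^b}{N}=\frac{v}{dG}.
\]
Lemma~\ref{lem:reduction} now gives
\[
\frac1{\dist(f)}\le\frac{24dN^2}{n}+\frac2d+\frac4d\le\frac{30}d.\qedhere
\]
\end{proof}

For the second term we use many blocks, and locate one digit of one cutoff about which the message says little. The next lemma shows that such a message can rarely give substantial evidence that the digit equals a known upper bound. We write $H$ for entropy in bits, and $p(\le s)=\sum_{s'\le s}p(s')$.

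\begin{lemma}\label{lem:heavy}
Let $K\ge4$ be an integer, let $B=K^4$, and let $p$ be a distribution on $\{0,\dots,B-1\}$. Call $s$ \emph{heavy} for $p$ if $p(s)>p(\le s)/K$. The total probability of the heavy points is at most
\[
\frac1K+\frac{4(\log B-H(p))}{\log B}.
\]
\end{lemma}

\begin{proof}
The points with $p(\le s)\le1/K$ have total probability at most $1/K$. Every other heavy point has $p(s)>1/K^2=B^{-1/2}$. Let $P$ be the total probability of the points with $p(s)>B^{-1/2}$. We have
\[
(\ln2)(\log B-H(p))=\sum_s\Big(p(s)\ln(Bp(s))-p(s)+\frac1B\Big),
\]
and every summand is nonnegative. The sum is thus at least $P\cdot(\frac12\ln B-1)$. Since $\ln B\ge4$, this is at least $\frac14P\ln B$.
\end{proof}

\begin{theorem}\label{thm:lb-log}
Every $b$-bit mechanism with $b\ge1$ has distortion $\Omega(x/\log x)$, where $x=2+(\log^2n)/b$.
\end{theorem}

\begin{proof}
We may assume that $x\ge4$. Let $K$ be the power of two in $[x,2x)$, and set
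\[
B=K^4,\qquad h=\Big\lfloor\frac{\log n}{4\log B}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log n}{4\log K}\Big\rfloor,\qquad N=B^h.
\]
Use the staircase with $N_j=N$ and $v_j=K^{-j}/N$. Its conditions hold because $K\ge4$ and $N\le n^{1/4}$. Since $K=O(\log^2n)$ and $n$ is large,
\begin{equation}\label{eq:params}
Lh\log B\ge\frac{\log^2n}{64\log K}\qquad\text{and}\qquad v_j\ge n^{-1/2}\quad\text{for all }j\in[L].
\end{equation}

\emph{Choosing a digit.} In the \emph{reference distribution}, $z_1,\dots,z_L$ are independent and uniform in $\{0,\dots,N-1\}$, the type is $w=w^z$, and $e\sim\cE$ is independent of $z$. Write each $z_j$ with $h$ digits in base $B$, most significant first. Concatenating them gives independent uniform digits $Y_1,\dots,Y_{Lh}$. By the chain rule for mutual information,
\[
\sum_{k}I\big(Y_k;e(w)\mid Y_{<k},e\big)\le H(e(w)\mid e)\le b.
\]
Fix a $k$ whose term is at most $b/(Lh)$, and let $j$ be the block to which this digit belongs. Let $p$ be the conditional distribution of $Y_k$ given $(e,Y_{<k},e(w))$. The $k$-th term equals $\E[\log B-H(p)]$. By Lemma~\ref{lem:heavy} and \eqref{eq:params},
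\begin{equation}\label{eq:heavy}
\Pr_{\rm ref}[Y_k\text{ is heavy for }p]\le\varepsilon:=\frac1K+\frac{256\,b\log K}{\log^2n}.
\end{equation}

\emph{The hard distribution.} Draw $s$ uniformly from $\{B/2,\dots,B-1\}$. Then draw the digits from the reference distribution conditioned on $Y_k\le s$. Let $\rho$ be the $h$-digit number that agrees with $z_j$ before the chosen digit, has $s$ in that digit, and has zeros afterwards. Note that $\rho\in[N]$. Let $r=(j,\rho)$ and $y=(s,Y_{<k})$, so that $y$ determines $r$.

We have $\rho\le z_j$ if and only if $Y_k=s$. So $X=v_j$ if $Y_k=s$, which has probability at least $1/B$, and $X=v_j/K$ otherwise. Given $e$, $y$ and $e(w)$, the probability that $Y_k=s$ is $q=p(s)/p(\le s)$, where $p$ is still the reference posterior. Thus $Q_e\le v_j(q+1/K)$, and $q>1/K$ exactly when $s$ is heavy for $p$. With $\lambda=2v_j/K$,
\begin{align*}
\E\big[(Q_e-\lambda)^+\big]
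&\le v_j\E\big[q\cdot\mathbf 1\{q>1/K\}\big]
=v_j\Pr[Y_k=s\text{ and }s\text{ is heavy for }p]\\
&=v_j\sum_{s=B/2}^{B-1}\frac2B\cdot\frac{\Pr_{\rm ref}[Y_k=s\text{ and }Y_k\text{ is heavy for }p]}{\Pr_{\rm ref}[Y_k\le s]}
\le\frac{4v_j\varepsilon}{B}.
\end{align*}
The last step uses \eqref{eq:heavy} and $\Pr_{\rm ref}[Y_k\le s]\ge1/2$. Lemma~\ref{lem:reduction}, with $G=B$ and $v=v_j$, gives
\[
\frac1{\dist(f)}\le\frac{6B}{\sqrt n}+\frac4K+16\varepsilon.
\]
The first term is at most $1/K$ for large $n$. Since $K=\Theta(x)$ and $b/\log^2n\le2/x$, the right side is $O((\log x)/x)$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Let $\Lambda=\lceil\log(2n)\rceil$ and $J=2\Lambda$. We call $j\in[J]$ a \emph{level}, and write $c_{i,j}=c_i(2^{-j})\le2^j$. From the message of agent $i$, our mechanisms compute sets $T_{i,1},\dots,T_{i,J}$ of \emph{accepted} positions. A position in $T_{i,j}$ is treated as having utility above $2^{-j}$, although this may be wrong. Each agent has her own independent part of the seed. So, on a fixed instance, the tuples $(T_{i,j})_{j\in[J]}$ are independent across agents.

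\begin{definition}\label{def:greedy}
The \emph{greedy procedure} considers the levels $j=1,\dots,J$ in order, and at each level gives a turn to each agent in a fixed order. On her turn, an unmatched agent $i$ receives her highest-ranked available item if its position belongs to $T_{i,j}$. At the end, the matching is completed arbitrarily. The \emph{greedy mechanism} returns this matching with probability $1/2$, and a uniformly random matching otherwise.
\end{definition}

The procedure follows \citet{AFV26}, and the mixture with a uniform matching follows \citet{LV24}. The next lemma extends the analysis of the former to accepted sets that contain errors.

\begin{lemma}\label{lem:greedy}
Let $D\ge1$. For each $\ell\in[\Lambda]$, let $W_\ell\subseteq[J]$ be an interval of levels whose smallest element is $\ell$. For each $j\in[J]$, let $\phi_j\ge0$ and $1\le\mu_j\le D$. Suppose that the following hold for every instance, agent $i$, $\ell\in[\Lambda]$ and $j\in[J]$.
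\begin{enumerate}[label=(\alph*)]
\item For any fixed positions $(r_k)_{k\in W_\ell}$ with $r_k\le c_{i,k}$, the probability that $r_k\in T_{i,k}$ for some $k\in W_\ell$ is at least $1/D$.
\item For any fixed position $r>c_{i,j}$, we have $\Pr[r\in T_{i,j}]\le\phi_j$.
\item If $j\in W_\ell$, then $\mu_j\ge2^{j-\ell+1}$.
\end{enumerate}
Then the greedy mechanism has distortion at most $4D+2F$, where $F=n\sum_{j\in[J]}\mu_j2^{-j}\phi_j$.
\end{lemma}

\begin{proof}
Consider the greedy procedure before its final completion. Let $U_i$ be the utility that agent $i$ gets, and let $S=\sum_iU_i$. Set $P_a=\mu_j2^{-j}$ if item $a$ is assigned at level $j$, and $P_a=0$ if it is not assigned. The \emph{shadow run} of agent $i$ is the run in which all her turns are skipped. It is independent of her accepted sets, and it agrees with the real run until she is matched.

We first show that every pair $(i,a)$ with $u:=u_i(a)>2^{-\Lambda}$ satisfies
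\begin{equation}\label{eq:pair}
\E[D\,U_i+P_a]\ge u.
\end{equation}
Choose $\ell\in[\Lambda]$ with $2^{-\ell}<u\le2^{-\ell+1}$, and fix the accepted sets of all other agents. If $i$ is matched while $a$ is available, then $U_i\ge u$. We distinguish two cases.

Suppose that the shadow run assigns $a$ at a level $j\le\max W_\ell$. If $i$ is matched before that moment in the real run, then $U_i\ge u$. Otherwise $a$ is assigned at level $j$ in the real run too, and $P_a=\mu_j2^{-j}\ge2^{-\ell+1}\ge u$. Here we use (c) if $j\ge\ell$, and $\mu_j\ge1$ if $j<\ell$.

Suppose instead that $a$ is still available after level $\max W_\ell$ of the shadow run. For $k\in W_\ell$, let $r_k$ be the position of the best available item of $i$ at her skipped turn in level $k$. This item is worth at least $u>2^{-k}$ to her, so $r_k\le c_{i,k}$. By (a), one of these positions is accepted with probability at least $1/D$. In that event $i$ is matched no later than the corresponding turn, so $U_i\ge u$. This proves \eqref{eq:pair}.

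Pairs with utility at most $2^{-\Lambda}$ contribute at most $1/2$ to a matching. Summing \eqref{eq:pair} over the other pairs of an optimal matching gives
\[
\opt\le\frac12+D\E[S]+\sum_a\E[P_a].
\]
Call an assignment at level $j$ \emph{false} if its utility is at most $2^{-j}$. If an assignment is not false, then $P_a$ is at most $D$ times its utility. Agent $i$ gets a false assignment at level $j$ only if the position of her best available item at that turn of her shadow run exceeds $c_{i,j}$ and lies in $T_{i,j}$. By independence and (b), this has probability at most $\phi_j$. Hence $\sum_a\E[P_a]\le D\E[S]+F$, and
\[
\opt\le2D\E[S]+F+\frac12\le(2D+F)(\E[S]+1).
\]
The expected welfare of the mechanism is at least $(\E[S]+1)/2$, which completes the proof.
\end{proof}

When a whole cutoff fits in the message, there are no errors to control.

\begin{theorem}\label{thm:ub-many}
For $b\ge\lceil\log(n+1)\rceil$, there is a $b$-bit mechanism that elicits only rankings and threshold approvals, with random thresholds for each agent, and has distortion $O(x/\log x)$.
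\end{theorem}

\begin{proof}
Let $t=\lfloor b/\lceil\log(n+1)\rceil\rfloor$ and $h=\lceil J/t\rceil=O(x)$. Each agent is given an independent uniform residue modulo $h$. She reports $c_{i,j}$ for the levels $j$ with that residue, of which there are at most $t$. Set $T_{i,j}=[c_{i,j}]$ for these levels and $T_{i,j}=\emptyset$ for the others, and run the greedy mechanism.

Let $g=\lceil\frac12\log(h+1)\rceil\le\min\{h,\Lambda\}$ and $W_\ell=\{\ell,\dots,\ell+g-1\}$. Each $W_\ell$ contains a reported level with probability $g/h$. Lemma~\ref{lem:greedy} applies with $\phi_j=0$, $\mu_j=2^g$ and
\[
D=\max\{h/g,2^g\}=O\left(\frac{h}{\log(h+1)}\right)=O\left(\frac{x}{\log x}\right).\qedhere
\]
\end{proof}

We now turn to messages that are too short to hold a cutoff. The following scheme lets an agent encode a cutoff $c$ without knowing the position $r$ with which it will be compared.

\begin{lemma}\label{lem:compare}
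Let $N,\kappa\ge1$ be integers, let $\beta\in(0,1]$, and let $R=\beta N/\kappa$. Using a shared random seed, a number $c\in\{0,\dots,N\}$ can be encoded as one of $\kappa+1$ messages and decoded into a set $T\subseteq[N]$, so that for every $c$ and every integer $r\ge1$:
\begin{enumerate}[label=(\roman*)]
\item if $r\le c$, then $\Pr[r\in T]\ge\beta/3$;
\item if $r>c$, then $\Pr[r\in T]\le2\beta^2\sqrt R/\kappa$, and this probability is $0$ when $R\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The messages are the elements of $[\kappa]$ and a blank message, which is decoded as $T=\emptyset$. We use the following \emph{exact scheme} for a number in $\{0,\dots,N'\}$, where $\beta N'\le\kappa$. The seed selects a uniformly random subset of $[N']$ of size $\min\{\kappa,N'\}$. If the number is in this subset, its index in the subset is sent, and otherwise the message is blank. Every positive number is revealed with probability at least $\beta$.

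If $R\le1$, apply the exact scheme to $c$, and set $T=[c]$ when $c$ is revealed. Now suppose that $R>1$, and let $s=\lceil\sqrt R\rceil\le2\sqrt R$. The seed chooses one of three modes uniformly at random.

In the \emph{coarse mode}, apply the exact scheme to $\lfloor c/s^2\rfloor$. This is possible since $\beta\lfloor N/s^2\rfloor\le\kappa$. If this number is revealed, accept all $r$ with $\lfloor r/s^2\rfloor<\lfloor c/s^2\rfloor$.

In the other two modes, $c$ has a \emph{token}, and each $r\in[N]$ has a set $V(r)$ of at most $s$ integer \emph{witnesses}:
\begin{align*}
\text{middle mode:}\quad&\text{token }\lfloor c/s\rfloor,&V(r)&=\{y>\lfloor r/s\rfloor:\lfloor y/s\rfloor=\lfloor r/s^2\rfloor\};\\
\text{fine mode:}\quad&\text{token }c,&V(r)&=\{y\ge r:\lfloor y/s\rfloor=\lfloor r/s\rfloor\}.
\end{align*}
The seed marks each integer in $\{0,\dots,N+s\}$ with probability $\beta$ and gives it a uniform label in $[\kappa]$, all independently. If the token is marked, its label is sent, and otherwise the message is blank. Accept $r$ if it has a marked witness whose label is the message.

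Let $r\le c$. If $\lfloor r/s^2\rfloor<\lfloor c/s^2\rfloor$, the coarse mode accepts $r$ with probability at least $\beta$. Otherwise the token is a witness of $r$ in the middle mode (if $\lfloor r/s\rfloor<\lfloor c/s\rfloor$) or in the fine mode (if these are equal). That mode accepts $r$ whenever the token is marked. This proves (i).

Let $r>c$. The coarse mode never accepts $r$. In the other modes the token is not a witness of $r$. Acceptance then requires both the token and a witness to be marked, with equal labels. By a union bound, this has probability at most $s\beta^2/\kappa$, which proves (ii).
\end{proof}

It remains to choose the level about which each agent is asked. A uniform choice would lose logarithmic factors. Errors are most costly near one critical level, where the exact scheme stops being applicable, so we ask about the nearby levels more often.

\begin{definition}\label{def:short}
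Let $\kappa=2^b-1$, and set
\[
d=12\left(\Big(\frac n{\kappa^2}\Big)^{1/4}+\frac J{\log J}\right),\qquad j_0=\lfloor\log(\kappa d)\rfloor,\qquad\Delta_j=|j-j_0|,
\]
\[
q_j=\frac{2^{-\Delta_j/4}}{24}+\frac1{2J},\qquad\beta_j=\min\Big\{1,\frac1{d\,q_j}\Big\}.
\]
The mechanism $C_b$ independently gives each agent $i$ a level $j\in[J]$ with probability $q_j$, and no level with the remaining probability. An agent with level $j$ encodes $c_{i,j}$ as in Lemma~\ref{lem:compare}, with $N=2^j$ and $\beta=\beta_j$, and the decoded set is $T_{i,j}$. All other accepted sets are empty. The outcome is that of the greedy mechanism.
\end{definition}

This is well defined, since $\sum_{k\in\mathbb Z}2^{-|k|/4}<12$ implies $\sum_jq_j\le1$. For $b=1$, the form asks a single question: is the number of items that you value above this threshold in this list?

\begin{theorem}\label{thm:ub-few}
For every $b\ge1$, the distortion of $C_b$ is $O\big(n^{1/4}/2^{b/2}+\log n/\log\log n\big)$.
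\end{theorem}

\begin{proof}
Since $\kappa\ge2^{b-1}$, it suffices to prove a bound of $O(d)$. Let
\[
\Delta^*=\lfloor4\log(d/24)\rfloor\qquad\text{and}\qquad g=\lceil\Delta^*/17\rceil.
\]
For large $n$ we have $3\log J\le\Delta^*\le\log n+O(1)$. Hence $1\le g\le\Lambda$ and $gd\ge\frac{36}{17}J\ge2J$. Call a level $\ell$ \emph{near} if $\Delta_\ell\le\Delta^*$, and \emph{far} otherwise. We apply Lemma~\ref{lem:greedy} with
\[
D=3d,\qquad
W_\ell=\begin{cases}\{\ell\}&\ell\text{ near},\\ \{\ell,\dots,\ell+g-1\}&\ell\text{ far},\end{cases}
\qquad\mu_j=\min\big\{2^g,\,2^{1+\Delta_j/16}\big\}.
\]
Note that $2\le\mu_j\le2^g\le2d^{4/17}\le D$.

\emph{Condition (a).} An agent has at most one level. By Lemma~\ref{lem:compare}(i), the probability in (a) is therefore at least
\[
\frac13\sum_{j\in W_\ell}q_j\beta_j=\frac13\sum_{j\in W_\ell}\min\Big\{q_j,\frac1d\Big\}.
\]
If $\ell$ is near, then $q_\ell\ge2^{-\Delta^*/4}/24\ge1/d$. If $\ell$ is far, the sum is at least $g\min\{1/(2J),1/d\}\ge1/d$. In both cases the probability is at least $1/D$.

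\emph{Condition (c).} For near $\ell$, it follows from $\mu_\ell\ge2$. For far $\ell$ and $j\in W_\ell$, the inequality $17g\le\Delta^*+16$ gives $\Delta_j\ge\Delta^*-g\ge16(g-1)$. Hence $\mu_j=2^g\ge2^{j-\ell+1}$.

\emph{Condition (b).} At level $j$, the parameter $R$ of Lemma~\ref{lem:compare} is
\[
R_j=\frac{\beta_j2^j}{\kappa}\le\frac{2^{j-j_0}}{q_j}\le24\cdot2^{\,j-j_0+\Delta_j/4}.
\]
If $j\le j_0-7$, then $R_j\le24\cdot2^{-21/4}<1$, so we can take $\phi_j=0$. For the other levels, we use $\sqrt{R_j}=O(2^{5\Delta_j/8})$ and $1/q_j=O(2^{\Delta_j/4})$, and take
\[
\phi_j=q_j\cdot\frac{2\beta_j^2\sqrt{R_j}}{\kappa}\le\frac{2\sqrt{R_j}}{q_jd^2\kappa}=O\left(\frac{2^{7\Delta_j/8}}{d^2\kappa}\right).
\]

Finally, for $j\ge j_0-6$ we have $2^{-j}=O(2^{-\Delta_j}/(\kappa d))$. Consequently,
\[
F=n\sum_j\mu_j2^{-j}\phi_j=O\left(\frac{n}{d^3\kappa^2}\right)\sum_j2^{(\frac1{16}-1+\frac78)\Delta_j}=O\left(\frac n{d^3\kappa^2}\right)=O(d),
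\]
because the exponent equals $-\Delta_j/16$ and $d^4\ge n/\kappa^2$. The distortion is at most $4D+2F=O(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Theorems~\ref{thm:lb-poly} and~\ref{thm:lb-log}. If $b\ge\lceil\log(n+1)\rceil$, the upper bound is Theorem~\ref{thm:ub-many}. Otherwise $x=\Omega(\log n)$, so $\log n/\log\log n=O(x/\log x)$, and the upper bound is Theorem~\ref{thm:ub-few}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also measures the cost of forgoing interaction. If an agent can be questioned during her turn, as in \citet{AFV26}, each cutoff in Theorem~\ref{thm:ub-many} can be replaced by one yes/no answer. One interactive bit per agent then gives distortion $O(\log n/\log\log n)$, compared with $\Theta(n^{1/4})$ here. Constant distortion takes $O(\log n)$ interactive bits, compared with $\Theta(\log^2n)$ here.
\end{remark}

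\section{Deterministic Forms}\label{sec:det}

A designer may prefer to publish a fixed form. In this case we can determine the number of bits up to a factor of $1+o(1)$, and geometric threshold approvals attain it. The lower bound needs some care, because the code of an agent may depend on her identity and on her ranking.

\begin{theorem}\label{thm:det}
Fix $\varepsilon>0$, and let $D=D(n)$ satisfy $D\ge1+\varepsilon$ and $\log D=o(\log n)$. The least $b$ for which some $b$-bit mechanism with deterministic forms has distortion at most $D$ is
\[
\Big(\frac12+o(1)\Big)\frac{\log^2n}{\log D}.
\]
The lower bound allows a random output. The upper bound is attained by a deterministic threshold approval mechanism with the same thresholds for all agents.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix a constant $\gamma>0$, and set
\[
\delta=(1+\gamma)D,\qquad P=\lceil\log^2n\rceil,\qquad k=\lceil\delta P\rceil,\qquad G=4Pk.
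\]
Let $L$ be the largest integer with $\delta^L\le n/(GP)^2$. Since $\delta$, $G$ and $P$ are $n^{o(1)}$, we have $L\log\delta=(1-o(1))\log n$. Also $L\le P$ for large $n$. Use the staircase with
\[
N_j=\lceil\delta^j\rceil\le2\delta^j\qquad\text{and}\qquad v_j=\frac{\delta^{-j}}{4P}.
\]
Its conditions hold because $\sum_jv_jN_j\le L/(2P)$ and $\sum_jN_j\le2P\delta^L=o(n)$. Suppose that
\[
b<b_0:=\sum_{j\in[L]}\log(N_j/2)=\Big(\frac12-o(1)\Big)\frac{\log^2n}{\log\delta}.
\]
We show that the distortion exceeds $D$.

Call a position \emph{ambiguous} for a code if two staircase types with the same message differ in that position. We claim that every code has a block in which at least half of the positions are ambiguous. Otherwise, for each $j$, the set $Z_j=\{\rho\in[N_j]:(j,\rho)\text{ is not ambiguous}\}$ has more than $N_j/2$ elements. Take distinct $z,z'\in\prod_jZ_j$, say with $z_j>z'_j$. The types $w^z$ and $w^{z'}$ differ in the unambiguous position $(j,z_j)$, so their messages differ. This requires more than $2^{b_0}$ messages, a contradiction.

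Hence, for every code, a uniform position in a uniform block is ambiguous with probability at least $1/(2P)$. Fix the groups of a market with group size $G$. By averaging, there is a position $r=(j,\rho)$ that is ambiguous for $e_i(\sigma,\cdot)$ with probability at least $1/(2P)$, where $i$ is uniform among the agents in groups and $\sigma$ is a uniform ranking. Set $r_i=r$ for all these agents. A uniform labeling makes each ranking uniform. So we can fix a labeling under which $r$ is ambiguous for the codes of at least a $1/(2P)$ fraction of them.

Call a group \emph{rich} if it has at least $k=G/(4P)$ such agents. The number of rich groups is $m'\ge m/(4P)\ge n/(8PG)$. By the choice of $L$,
\[
m'v_j\ge\frac{n\,\delta^{-L}}{32P^2G}\ge\frac G{32}.
\]
Select $k$ such agents in each rich group. Each selected agent has a \emph{high} and a \emph{low} type, with utilities $v_j$ and $v_j/\delta$ in position $r$, for which she sends the same message. In each rich group, give the high type to a uniformly random selected agent, and the low type to the other selected agents. Give $w^\circ$ to all remaining agents.

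The reports are the same in all these instances, so the output is independent of who has a high type. By \eqref{eq:market}, $\opt\ge m'v_j$ and $\E[\sw(A)]\le\frac32+m'v_j(1/k+1/\delta)$. Therefore
\[
\frac1{\dist(f)}\le\frac1\delta+\frac1k+\frac{48}G=\frac{1+o(1)}{\delta}<\frac1D
\]
for large $n$. So at least $b_0$ bits are needed. Since $D\ge1+\varepsilon$, the ratio $\log\delta/\log D$ tends to $1$ as $\gamma\to0$, uniformly in $n$. The lower bound follows.

\emph{Upper bound.} We use the deterministic mechanism of \citet{LV24} with different parameters. Let
\[
\eta=\frac1{\log n},\qquad\delta=(1-\eta)D,\qquad t=\Big\lceil\frac{\log(n/\eta)}{\log\delta}\Big\rceil.
\]
Each agent reports her cutoffs at $\delta^{-1},\dots,\delta^{-t}$. The mechanism replaces each utility in $(\delta^{-j},\delta^{-j+1}]$ by $\delta^{-j}$, for $j\in[t]$, and each smaller utility by $0$. It returns a maximum-weight matching for these values. Utilities of at most $\delta^{-t}$ contribute at most $\eta\le\eta\,\opt$ to any matching. The welfare of the output is thus at least $(1-\eta)\opt/\delta=\opt/D$.

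The $j$-th cutoff is at most $\delta^j$, so the number of bits is at most
\[
\sum_{j\in[t]}(j\log\delta+2)=\frac{t(t+1)}2\log\delta+2t=\Big(\frac12+o(1)\Big)\frac{\log^2n}{\log D}.\qedhere
\]
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

We determined, up to constant factors, the distortion of unit-sum one-sided matching when each agent submits her ranking and any number $b\ge1$ of further bits in one round. Threshold approvals are an optimal use of these bits once a cutoff fits in the message. For shorter messages, it is optimal to send a sparse random hash of one cutoff.

Our short messages rely on the mechanism knowing the randomness in each form. It would be interesting to find the tradeoff when the form is fixed and the agents can only toss private coins. For deterministic forms, Theorem~\ref{thm:det} leaves open the exact number of bits when the target distortion is polynomial in $n$. One could also ask the same questions for allocation with large capacities and supplies, for voting, or under incentive constraints.

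\end{document}
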